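\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\Lq}[1]{\left\|#1\right\|_{L_q}}

\title{A Short Proof of Consistency for Sparse Estimation\\
of Heavy-tailed Vector Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
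High dimensional vector autoregressions (VAR) are usually fitted under a
structural penalty. \citet{hm} stated finite sample error bounds for the
Dantzig selector with an arbitrary norm penalty and Subweibull noise. Their
bounds involve two Gaussian widths and an explicit dependence factor. Their
argument combines a heavy tailed Hanson--Wright inequality, spectral estimates
for Toeplitz matrices, and a discretization step that is not valid for general
norms.

We give a short and complete proof. The triangle inequality over lags removes
the temporal dependence, and Jensen's inequality replaces the noise by Gaussian
variables with independent random weights. Beyond elementary probability, only
the Sudakov--Fernique inequality and Gaussian concentration are quoted. The
proof uses no Hanson--Wright inequality, nets or chaining. It covers every tail
index in $(0,2]$ and gives a smaller dependence factor in the rate. Two slips
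in the original statement are corrected, and examples show that both
corrections are needed.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Subweibull tails, vector autoregression,
Dantzig selector, Gaussian width, decoupling.

\section{Introduction}

In economics, genomics and neuroscience one often records many time series
over a short period. Fitting a VAR to such data amounts to solving stochastic
regressions
\begin{equation}\label{eq:reg}
y_t=x_t^\top\beta^*+\eta_t,\qquad t=1,\dots,n,
\end{equation}
in which the dimension may far exceed $n$ and the predictors are built from
past values of the noise. Structure in $\beta^*$ is encoded by a norm $\cR$.
The error of a penalized estimate is then governed by two conditions. The
\emph{deviation} condition bounds the empirical correlation between predictors
and noise. The \emph{restricted eigenvalue} (RE) condition bounds the Gram
matrix from below on a cone.

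For the $\ell_1$ norm, these conditions were verified by \citet{basu} for
Gaussian processes and by \citet{wong} for mixing Subweibull processes. For
general norms, generic chaining was used by \citet{melnyk} for light tailed
VAR models and by \citet{sivakumar} for independent sub-exponential data. The
main result of \citet[Proposition 4.3]{hm} allows general norms, temporal
dependence and Subweibull tails at once. We know of no other proof of it than
the one proposed there.

The contributions of this note are the following.
\begin{itemize}
\item We prove that result from two short lemmas. It appears as
Corollary~\ref{cor:hm}, a special case of Proposition~\ref{prop:main}.
\item The dependence factor in the rate is replaced by its square root, and
the confidence level becomes a free parameter.
\item The concentration bound on which the original argument rests
(Proposition~\ref{prop:conc}) follows in a few more lines.
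\end{itemize}

\subsection{Organization of the paper.}
Sections~\ref{sec:model} and~\ref{sec:background} set up the model.
Section~\ref{sec:main} states the results and relates the method to earlier
work. All proofs are in Appendix~\ref{app:proofs}.
Appendix~\ref{app:examples} explains the corrections and is not used in the
proofs.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\B_2$ for its unit ball. The
spectral and Frobenius norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_F$,
and $\Lq{W}=(\E|W|^q)^{1/q}$ for $q\ge1$. The norm $\cR$ has dual $\cR^*$ and
unit ball $\B_\cR$. Cones contain the origin. Constants $c,c',c_i$, and those
implicit in $\lesssim$ and $\asymp$, depend only on the tail index $\gamma$.

\section{Model Formulation.}\label{sec:model}

Let $\{Z_t\}$ be the stationary solution in $\R^p$ of
\[
Z_t=B_1^\top Z_{t-1}+\dots+B_d^\top Z_{t-d}+\epsilon_t ,
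\]
where the companion matrix
\[
\tilde B^\top=
\begin{bmatrix}B_1^\top\ \cdots\ B_{d-1}^\top& B_d^\top\\ I_{(d-1)p}&0\end{bmatrix}
\]
has spectral radius below one. The vectors $\epsilon_t$ are iid, and their
components $\epsilon_{tj}$ are independent and centered.

Put $x_t=(Z_{t-1}^\top,\dots,Z_{t-d}^\top)^\top$ and
$\Sigma_X=\E x_tx_t^\top$. We assume that the smallest eigenvalue
$\Lambda_{\min}(\Sigma_X)$ is positive. Let $\beta_j\in\R^{dp}$ be the $j$th
row of $[B_1^\top,\dots,B_d^\top]$. Component $j$ of the VAR is the regression
\eqref{eq:reg} with $y_t=Z_{tj}$, $\beta^*=\beta_j$ and $\eta_t=\epsilon_{tj}$.
In matrix form it reads $Y=X\beta_j+\eta$, where $X$ has rows
$x_1^\top,\dots,x_n^\top$. The Dantzig selector \citep{candes,chatterjee} is
any solution
\begin{equation}\label{eq:dantzig}
\hat\beta_j\in\operatorname*{argmin}_{\beta}
\left\{\cR(\beta):\ \cR^*\!\left(X^\top(Y-X\beta)/n\right)\le\lambda_n\right\}.
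\end{equation}

\section{Background on Norms and Dependence.}\label{sec:background}

\subsection{Subweibull Norms.}
\begin{definition}
The Subweibull norm of index $\gamma$ of a random variable $\xi$ is
$\|\xi\|_{\psi_\gamma}=\inf\{K>0:\E\exp(|\xi/K|^\gamma)\le2\}$.
\end{definition}
Throughout, $0<\gamma\le2$ and $\|\epsilon_{tj}\|_{\psi_\gamma}\le K$ for all
$t$ and $j$.

\subsection{Temporal Dependence.}
The dependence factor of \citet{hm} is
\[
\sC=\sum_{i\ge0}\sum_{j\ge0}\|\tilde B^{i+j}\|_2\|\tilde B^{j}\|_2\in[1,\infty).
\]
Let $A_k$ consist of the first $p$ columns of $(\tilde B^\top)^{k-1}$, so that
$x_t=\sum_{k\ge1}A_k\epsilon_{t-k}$. Let $\Xi_k$ be the $n\times p$ matrix
with rows $\epsilon_{1-k}^\top,\dots,\epsilon_{n-k}^\top$. Then
\begin{equation}\label{eq:lags}
X=\sum_{k\ge1}\Xi_kA_k^\top,\qquad
1\le a:=\sum_{k\ge1}\|A_k\|_2\le\sqrt{2\sC}.
\end{equation}
The last inequality follows on expanding $(\sum_{i\ge0}\|\tilde B^i\|_2)^2$.
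Each $\Xi_k$ has independent entries. The triangle inequality in
\eqref{eq:lags} therefore takes us to independent data, at a cost that $\sC$
already allows for.

\begin{proposition}[{\citealp[Proposition 3.1]{hm}}]\label{prop:conc}
Let $\|u\|\le1$, and let $W$ be either $u^\top(X^\top X/n-\Sigma_X)u$ or
$u^\top X^\top\eta/n$. For all $t>0$,
\[
\Prob\left(|W|>K^2\sC t\right)\le3\exp\left[-c_0\min\{(nt)^{\gamma/2},nt^2\}\right].
\]
\end{proposition}

\begin{remark}
The original prefactors are $6$ and $6dp$. Our proof of consistency does not
pass through this proposition.
\end{remark}

\subsection{Concepts Related to the Penalty Term.}
\begin{definition}
The Gaussian width of a bounded set $S$ is $w(S)=\E\sup_{z\in S}g^\top z$,
where $g$ is a standard Gaussian vector. Its radius is
$\rad(S)=\sup_{z\in S}\|z\|$.
\end{definition}
Let $\cT_j$ be any cone containing $\{v:\cR(\beta_j+v)\le\cR(\beta_j)\}$, for
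instance the tangent cone at $\beta_j$. The penalty enters through
\[
w_\cR=w(\B_\cR),\quad \bar\Phi=\rad(\B_\cR),\quad
w_\cT=\max_j w(\cT_j\cap\B_2),\quad
\Phi=\max_j\sup_{v\in\cT_j\cap\B_2}\cR(v).
\]
The last is the compatibility constant, and $\bar\Phi$ is the reverse
compatibility constant. A common sparsity pattern, as assumed by \citet{hm},
is the case of a single cone $\cT_j=\cT$.

\section{Subweibull VAR under general sparsity.}\label{sec:main}

The following statements hold for suitable constants $c_1,c_2\ge1$.

\begin{proposition}[Deviation condition]\label{prop:dev}
Let $q\ge\log(ep)$ and $n\ge n_{dev}(q):=q^{4/\gamma-1}$. With probability at
least $1-e^{-q}$,
\[
\cR^*\!\left(\frac{X^\top\eta}{n}\right)\le
\lambda(q):=c_1K^2\sqrt{\sC}\;\frac{w_\cR+\bar\Phi\sqrt q}{\sqrt n}.
\]
\end{proposition}

\begin{proposition}[RE condition]\label{prop:re}
Let $\cT$ be a cone, let $q\ge\max\{w^2(\cT\cap\B_2),\log(ep)\}$, and suppose
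\[
n\ge n_{RE}(q):=\left(c_2\max\left\{1,
\frac{K^4\sC^2}{\Lambda_{\min}^2(\Sigma_X)}\right\}q\right)^{2/\gamma}.
\]
Put $\alpha_{RE}=\Lambda_{\min}(\Sigma_X)/2$. With probability at least
$1-e^{-q}$, we have $\|Xv\|^2/n\ge\alpha_{RE}\|v\|^2$ for all $v\in\cT$.
\end{proposition}

\begin{proposition}[Consistency]\label{prop:main}
Let $q_1\ge\log(ep)$ and $q_2\ge\max\{w_\cT^2,\log(ep)\}$. Suppose
$n\ge\max\{n_{dev}(q_1),n_{RE}(q_2)\}$ and $\lambda_n\ge\lambda(q_1)$. With
probability at least $1-pe^{-q_1}-pe^{-q_2}$, for all $1\le j\le p$,
\begin{equation}\label{eq:errors}
\|\hat\beta_j-\beta_j\|\le\frac{2\lambda_n\Phi}{\alpha_{RE}},\quad
\cR(\hat\beta_j-\beta_j)\le\frac{2\lambda_n\Phi^2}{\alpha_{RE}},\quad
\frac{\|X(\hat\beta_j-\beta_j)\|^2}{n}\le\frac{4\lambda_n^2\Phi^2}{\alpha_{RE}}.
\end{equation}
\end{proposition}

\begin{corollary}[{\citealp[Proposition 4.3]{hm}}]\label{cor:hm}
Put $\phi=\max\{1,\bar\Phi\}$. There are constants $c,c'$ such that, if
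\begin{gather*}
n\ge\max\left\{(cw_\cR^2)^{4/\gamma-1},\
\left(c'\max\left\{1,\frac{16\phi^2K^4\sC^2}{\Lambda_{\min}^2(\Sigma_X)}\right\}
w_\cT^2\right)^{2/\gamma}\right\},\\
\lambda_n=2\phi K^2\sC\sqrt{cw_\cR^2/n},
\end{gather*}
then \eqref{eq:errors} holds for all $j$ with probability at least
$1-6dp^2e^{-w_\cR^2}-6pe^{-w_\cT^2}$.
\end{corollary}

\begin{remark}\label{rem:slips}
The statement printed by \citet{hm} differs in two places. First, it has
$\bar\Phi$ in place of $\phi$. This changes nothing when $\bar\Phi\ge1$, as for
the $\ell_1$, group and $k$-support norms, and any norm can be rescaled to have
$\bar\Phi=1$. Second, it has $\Phi$ in place of $\Phi^2$ in the prediction
error. This is a misprint, since their own calculation gives $\Phi^2$.
Appendix~\ref{app:examples} shows that the statement is false if either change
is omitted. Their constants are called absolute, but like ours they depend on
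$\gamma$, through the inequality of \citet{gotze}.
\end{remark}

\begin{example}[The $\ell_1$ norm]
Let each $\beta_j$ be $s$-sparse. Then $\bar\Phi=1$, $\Phi\le2\sqrt s$ and
$w_\cR^2\le2\log(2dp)$, so $w_\cT^2\le\Phi^2w_\cR^2\le8s\log(2dp)$. Take
$q_1=3\log(2dp)$, $q_2=8s\log(2dp)$ and $\lambda_n=\lambda(q_1)$. For $n$ as in
Proposition~\ref{prop:main}, with probability at least $1-p^{-2}$,
\[
\max_j\|\hat\beta_j-\beta_j\|\lesssim
\frac{K^2\sqrt{\sC}}{\Lambda_{\min}(\Sigma_X)}\sqrt{\frac{s\log(2dp)}{n}}.
\]
The freedom in $q_1$ matters here, since for $d=1$ the probability bound in
Corollary~\ref{cor:hm} is negative.
\end{example}

\subsection{Comparisons to Previous Work.}

\noindent\textbf{Comparison with \citet{hm}.}
Following \citet{zheng}, they cut the quadratic form in a fixed direction into
three pieces. They estimate the operator and Frobenius norms of the main piece,
the former through a Toeplitz matrix, and apply the Hanson--Wright inequality
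of \citet{gotze}. They then pass to all directions by a Euclidean $1/4$-net and
Sudakov minoration. This last step has a gap (Appendix~\ref{app:examples}). We
use none of these steps, and keep only the standard deterministic analysis of
\eqref{eq:dantzig}.

\medskip\noindent\textbf{Comparison with chaining methods.}
The usual way to control all directions is a uniform Hanson--Wright inequality.
Such inequalities are due to \citet{kmr} for sub-Gaussian variables and to
\citet{daisu} for $\gamma\le1$; see \citet{diao} for matrices with independent
Subweibull rows. They are proved by generic chaining and stated in terms of
Talagrand's functionals. Converting them to Gaussian widths takes the
majorizing measure theorem, and for $\gamma<2$ a further functional must be
bounded. In our proof the Gaussian width appears directly.

\medskip\noindent\textbf{Sources of the method.}
The closest argument is that of \citet[Section 5]{vanhandel}, who bounds the
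sample covariance of iid Gaussian vectors by decoupling and a conditional
Gaussian comparison. The comparison in Lemma~\ref{lem:bilinear}(ii) is that of
\citet{chevet}. Bounding a quadratic process by its own square root is a device
used by \citet{kmr}, among others. Domination of a Weibull variable by a
Gaussian with an independent weight appears in \citet[Lemma 2.20]{apss}, and
products of Gaussians play a similar role in \citet{gotze}. The moment bounds
in Lemma~\ref{lem:weights} are classical \citep{hmo}; we include short proofs.
What we add is the combination of these ideas with \eqref{eq:lags}. The random
weights enter the deviation bound only through sums over time, and they enter
the RE bound through their maximum only once. This produces the exponents
$4/\gamma-1$ and $2/\gamma$, with no extra logarithm in the rate.

\section{Discussion}

The probabilistic part of the proof uses only \eqref{eq:lags}. It therefore
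applies to any causal linear process with summable coefficients and independent
Subweibull noise components. We have not revisited the results of \citet{hm} on
mixing processes or low rank plus sparse matrices. Also, their separately
stated RE condition does not have our requirement $q\ge\log(ep)$. This costs
nothing in the consistency result, whose probability bound is negative when
$w_\cT^2<\log(ep)$.

\appendix

\section{Proofs of propositions.}\label{app:proofs}

Divide the noise by $K$ and every $A_k$ by $a$. This divides $X^\top\eta$ by
$K^2a$ and $X^\top X$ by $K^2a^2$. When proving moment bounds we may thus
assume
\[
K=1,\qquad \textstyle\sum_k\|A_k\|_2\le1 .
\]
We may also assume that only finitely many $A_k$ are nonzero, since the series
\eqref{eq:lags} converges in every $L_q$. We write $\epsilon',X',\eta'$ for an
independent copy of $\epsilon,X,\eta$.

Say that $\xi$ has \emph{order} $b$ if $\|\xi\|_{L_r}\lesssim r^b$ for all
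$r\ge1$. Every $b$ used below depends only on $\gamma$. Orders add under
products, by Cauchy--Schwarz. A standard Gaussian has order $1/2$, and
$\epsilon_{tj}$ has order $1/\gamma$ because
$x^r\le(r/\gamma)^{r/\gamma}e^{x^\gamma}$ for $x\ge0$.

\subsection{Standard facts.}

Markov's inequality, and bounding a maximum of $q$th powers by their sum, give
\begin{equation}\label{eq:markov}
\Prob(|W|>e\Lq{W})\le e^{-q},\qquad
\Lq{\max_{i\le N}|W_i|}\le e\max_{i\le N}\Lq{W_i}\quad(q\ge\log N).
\end{equation}

\emph{Gaussian processes.} Gaussian concentration says that
$\Lq{f(g)-\E f(g)}\lesssim L\sqrt q$ if $f$ is $L$-Lipschitz and $g$ is a
standard Gaussian vector. The Sudakov--Fernique inequality says that, of two
centered Gaussian processes, one with smaller $L_2$ increments has a smaller
expected supremum \citep[Theorems 5.2.2 and 7.2.11]{vershynin}. Let $S\ni0$ be
a bounded set, and let $(G_z)_{z\in S}$ be a centered Gaussian process with
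$G_0=0$ and $\|G_z-G_{z'}\|_{L_2}\le L\|z-z'\|$. Since
$\sup|G_z|\le\sup G_z+\sup(-G_z)$, the two facts give
\begin{equation}\label{eq:gauss}
\Lq{\sup_{z\in S}|G_z|}\lesssim L\,w_q(S),\qquad w_q(S):=w(S)+\sqrt q\,\rad(S).
\end{equation}

\emph{Decoupling} \citep[Section 6.1]{vershynin}. Let $\xi_1,\dots,\xi_N$ be
independent and centered, with an independent copy $\xi'$. For vectors $M_{ij}$
and a seminorm $F$,
\begin{equation}\label{eq:decouple}
\Big\|F\Big(\sum_{i\ne j}M_{ij}\xi_i\xi_j\Big)\Big\|_{L_q}
\le4\Big\|F\Big(\sum_{i,j}M_{ij}\xi_i\xi_j'\Big)\Big\|_{L_q}.
\end{equation}
Indeed, the left sum is four times the average over all subsets $I$ of
$\sum_{i\in I,j\notin I}M_{ij}\xi_i\xi_j$. The latter has the law of the
conditional expectation of the right sum given $(\xi_i)_{i\in I}$ and
$(\xi_j')_{j\notin I}$. Jensen's inequality gives \eqref{eq:decouple}.

\subsection{Two lemmas.}

\begin{lemma}\label{lem:weights}
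Let $\xi=(\xi_1,\dots,\xi_N)$ have independent entries of order $b\ge1/2$. Let
$g_i,h_i$ be independent standard Gaussians and put $\sigma_i=|h_i|^{2b-1}$,
which has order $b-1/2$.
\begin{enumerate}
\item[(i)] For every seminorm $F$,
$\Lq{F(\xi-\E\xi)}\lesssim\Lq{F(\sigma_1g_1,\dots,\sigma_Ng_N)}$.
\item[(ii)] If $b\ge1$, then $\Lq{\sum_i|\xi_i|}\lesssim N+q^b$.
\item[(iii)] If $b\ge1$, then $\Lq{\sum_i(\xi_i-\E\xi_i)}\lesssim\sqrt{Nq}+q^b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $\|\xi_i\|_{L_r}\le r^b$, and let $M_i=\max\{1,g_i^2+h_i^2\}$.
For $r\ge1$, \eqref{eq:markov} gives
$\Prob(|\xi_i|>er^b)\le e^{-r/2}=\Prob(M_i>r)$. So $|\xi_i|$ is stochastically
smaller than $eM_i^b$.

(i) The function $\sigma_i|g_i|$ of $(g_i,h_i)$ is homogeneous of degree $2b$.
By polar coordinates, $\E[\sigma_i|g_i|\mid M_i]$ is a positive constant times
$M_i^b$ on $\{M_i>1\}$. On $\{M_i=1\}$ it is a positive constant. Hence
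$2eM_i^b\le L\,\E[\sigma_i|g_i|\mid M_i]$ for some $L=L(b)$. Let $f\ge0$ be
convex on $\R$. Its even part $\bar f$ is convex, and nondecreasing on
$[0,\infty)$. With $\xi_i'$ an independent copy of $\xi_i$, Jensen's inequality
gives
\begin{align*}
\E f(\xi_i-\E\xi_i)&\le\E f(\xi_i-\xi_i')=\E\bar f(\xi_i-\xi_i')
\le\E\bar f(2|\xi_i|)\\
&\le\E\bar f(2eM_i^b)\le\E\bar f(L\sigma_i|g_i|)=\E f(L\sigma_ig_i).
\end{align*}
Apply this to $F^q$, one coordinate at a time.

(ii) We have $\sum_iM_i^b\lesssim N+\|(g,h)\|_{\ell_{2b}}^{2b}$. The
$\ell_{2b}$ norm is $1$-Lipschitz, since $2b\ge2$, and its mean is
$\lesssim N^{1/(2b)}$. By Gaussian concentration its $L_{2bq}$ norm is
$\lesssim N^{1/(2b)}+\sqrt q$. Raise this to the power $2b$.

(iii) Apply (i) and condition on the weights. This gives the bound
$\sqrt q\,\|\sum_i\sigma_i^2\|_{L_q}^{1/2}$, up to a constant. Now apply (ii)
to the $\sigma_i^2$, which have order $2b-1\ge1$.
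\end{proof}

\begin{lemma}\label{lem:bilinear}
Let $q\ge\log(ep)$, and let $U\subset\R^{dp}$ be bounded with $0\in U$.
\begin{enumerate}
\item[(i)] If $y\in\R^n$ is independent of $X$ and has independent entries of
order $b\ge1/2$, then
\[
\Lq{\sup_{u\in U}|y^\top Xu|}\lesssim\big(n+q^{2b+2/\gamma-1}\big)^{1/2}w_q(U).
\]
\item[(ii)] If $U\subset\B_2$ and $w^2(U)\le q$, then for every fixed bounded
$H\subset\R^n$ with $0\in H$,
\[
\Lq{\sup_{y\in H,\,u\in U}|y^\top Xu|}\lesssim(q+\log n)^{1/\gamma-1/2}\,w_q(H).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Step 1: Reduction to a Gaussian matrix. Let $\Gamma$ be the $n\times p$ matrix
with independent entries $\sigma_{tj}g_{tj}$, as in Lemma~\ref{lem:weights}
with order $1/\gamma$. The triangle inequality in \eqref{eq:lags} and
Lemma~\ref{lem:weights}(i) give, for every seminorm $F$,
\[
\Lq{F(X)}\le\sum_k\Lq{F(\Xi_kA_k^\top)}
\lesssim\sup_{\|A\|_2\le1}\Lq{F(\Gamma A^\top)}.
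\]
So we may replace $X$ by $\Gamma A^\top$, provided our bounds do not depend on
$A$. In (i) we do this conditionally on $y$. Given the weights,
$y^\top\Gamma A^\top u=\sum_{t,j}\sigma_{tj}g_{tj}\,y_t(A^\top u)_j$ is a
Gaussian process.

Step 2: Proof of (i). Given $y$ and the weights, the increment between $u$ and
$u'$ has variance at most $L^2\|u-u'\|^2$, where
$L^2=\max_j\sum_ty_t^2\sigma_{tj}^2$. Apply \eqref{eq:gauss} and integrate over
$y$ and the weights, to get the bound $\Lq{L}w_q(U)$. For fixed $j$, the terms
$y_t^2\sigma_{tj}^2$ are independent and of order $2b+2/\gamma-1\ge1$.
Lemma~\ref{lem:weights}(ii) and \eqref{eq:markov} give
$\Lq{L}^2\le\Lq{L^2}\lesssim n+q^{2b+2/\gamma-1}$.

Step 3: Proof of (ii). Let $\sigma_*=\max_{t,j}\sigma_{tj}$ and $\rho=\rad(H)$,
which we may assume positive. Given the weights, the increment between $(u,y)$
and $(u',y')$ has standard deviation at most
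\[
\sigma_*\|yu^\top-y'u'^\top\|_F\le\sigma_*\big(\rho\|u-u'\|+\|y-y'\|\big).
\]
Apply \eqref{eq:gauss} with $S=\rho U\times H$ and $L=\sqrt2\,\sigma_*$. Here
$w_q(S)\le\rho w(U)+w(H)+\rho\sqrt{2q}\lesssim w_q(H)$. Finally,
\eqref{eq:markov} with exponent $q+\log n\ge\log(np)$ gives
$\Lq{\sigma_*}\lesssim(q+\log n)^{1/\gamma-1/2}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dev}.}

The vector $X^\top\eta=\sum_t\sum_{k\ge1}A_k\epsilon_{t-k}\epsilon_{tj}$ is a
quadratic form in the noise. It has no diagonal terms, because $k\ge1$. By
\eqref{eq:decouple}, and Lemma~\ref{lem:bilinear}(i) with $y=\eta'$ and
$b=1/\gamma$,
\[
\Lq{\cR^*(X^\top\eta)}\le4\Lq{\cR^*(X^\top\eta')}
\lesssim\big(n+q^{4/\gamma-1}\big)^{1/2}w_q(\B_\cR)
\lesssim\sqrt n\,(w_\cR+\bar\Phi\sqrt q).
\]
Restore the factor $K^2a\le K^2\sqrt{2\sC}$ and use \eqref{eq:markov}.\qed

\subsection{Proof of Proposition \ref{prop:re}.}

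Put $V=\cT\cap\B_2$ and
\[
D=\sup_{v\in V}\big|\|Xv\|^2-\E\|Xv\|^2\big|,\qquad
m=\Lq{D}/n<\infty,\qquad\delta=\sqrt q\,n^{-\gamma/4}.
\]
The assumption on $n$ implies $q\le n^{\gamma/2}$, that is, $\delta\le1$. We
show that $m\lesssim\delta$.

Step 1: The diagonal. The centered diagonal part of the quadratic form
$\|Xv\|^2$ is
\[
\Delta(v)=\sum_{k,j}(A_k^\top v)_j^2S_{kj},\qquad
S_{kj}=\sum_{t=1}^n\big(\epsilon_{t-k,j}^2-\E\epsilon_{t-k,j}^2\big).
\]
On $V$ we have $|\Delta(v)|\le\sum_k\|A_k\|_2^2\max_j|S_{kj}|$. By
Lemma~\ref{lem:weights}(iii) and \eqref{eq:markov}, the $L_q$ norm of this
bound is $\lesssim\sqrt{nq}+q^{2/\gamma}\le n\delta+n\delta^{4/\gamma}\le2n\delta$.
Apply \eqref{eq:decouple} to the off-diagonal part of $X^\top X$, with
$F(M)=\sup_{v\in V}|v^\top Mv|$. We obtain
\begin{equation}\label{eq:split}
nm\lesssim n\delta+\Lq{\sup_{v\in V}|(X'v)^\top Xv|}.
\end{equation}

Step 2: The decoupled term. Condition on $X'$ and apply
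Lemma~\ref{lem:bilinear}(ii) with $U=V$ and $H=X'V$. Since
$q+\log n\lesssim n^{\gamma/2}$, the last term of \eqref{eq:split} is
$\lesssim n^{1/2-\gamma/4}\Lq{w_q(H)}$. For the width of $H$, Jensen's
inequality and Lemma~\ref{lem:bilinear}(i) with a standard Gaussian $y=g$ give
\[
\Lq{w(H)}\le\Lq{\sup_{v\in V}|g^\top X'v|}
\lesssim(n+q^{2/\gamma})^{1/2}\sqrt q\lesssim\sqrt{nq}.
\]
For its radius, note that $\E\|Xv\|^2\lesssim n\sum_k\|A_k\|_2^2\le n$ on $V$.
The definition of $D$ then gives $\Lq{\rad(H)}^2\lesssim n+nm$. Hence
$\Lq{w_q(H)}\lesssim\sqrt{nq(1+m)}$.

Step 3: Conclusion. Substituting in \eqref{eq:split} yields
$m\lesssim\delta\sqrt{1+m}$. As $\delta\le1$, this forces $m\lesssim1$, and
then $m\lesssim\delta$. Restore the factor $K^2a^2\le2K^2\sC$ and use
\eqref{eq:markov}. With probability at least $1-e^{-q}$,
\[
\sup_{v\in V}\left|v^\top(X^\top X/n-\Sigma_X)v\right|
\lesssim K^2\sC\sqrt{q/n^{\gamma/2}}\le\Lambda_{\min}(\Sigma_X)/\sqrt{c_2}.
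\]
For $c_2$ large the left side is at most $\Lambda_{\min}(\Sigma_X)/2$. This
proves the claim for unit vectors in $\cT$, and so for all of $\cT$.\qed

\subsection{Proof of Proposition \ref{prop:main} and Corollary \ref{cor:hm}.}

By a union bound, the conclusions of Propositions~\ref{prop:dev}
and~\ref{prop:re} hold for all $p$ regressions and cones with the stated
probability. On this event let $v=\hat\beta_j-\beta_j$. Since $\beta_j$ is
feasible in \eqref{eq:dantzig}, we have $v\in\cT_j$ and
$\cR^*(X^\top Xv/n)\le2\lambda_n$. Therefore
\[
\alpha_{RE}\|v\|^2\le\|Xv\|^2/n\le2\lambda_n\cR(v)\le2\lambda_n\Phi\|v\|,
\]
which gives all three bounds in \eqref{eq:errors}.

In the corollary we may assume $w_\cR^2,w_\cT^2\ge\log(ep)$, as its probability
bound is otherwise negative. Take $q_1=w_\cR^2$, $q_2=w_\cT^2$, $c=c_1^2$ and
$c'=c_2$. The conditions on $n$ then hold, and $\lambda_n\ge\lambda(q_1)$
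because $\sqrt{\sC}\,(1+\bar\Phi)\le2\phi\,\sC$.\qed

\subsection{Proof of Proposition \ref{prop:conc}.}

For $\|z\|\le1$ the variable $z^\top\epsilon_t$ has order $1/\gamma$. Indeed,
Lemma~\ref{lem:weights}(i) gives
$\|z^\top\epsilon_t\|_{L_r}\lesssim\sqrt r\,\|\sum_jz_j^2\sigma_j^2\|_{L_r}^{1/2}
\lesssim r^{1/\gamma}$.
By \eqref{eq:decouple}, to bound $\Lq{nW}$ it suffices to treat $\Delta(u)$ and
\begin{align*}
(X'u)^\top Xu&=\sum_{k,l}\sum_t(u^\top A_k\epsilon_{t-k})(u^\top A_l\epsilon'_{t-l}),\\
u^\top X^\top\eta'&=\sum_k\sum_t(u^\top A_k\epsilon_{t-k})\,\epsilon'_{tj}.
\end{align*}
Each of these is a linear combination of sums of $n$ independent centered
variables of order $2/\gamma$. The coefficients are $(A_k^\top u)_j^2$,
$\|A_k\|_2\|A_l\|_2$ and $\|A_k\|_2$ respectively, and in each case they total
at most one. Lemma~\ref{lem:weights}(iii) gives
$\Lq{nW}\lesssim\sqrt{nq}+q^{2/\gamma}$ for all $q\ge1$. Restoring the scale
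multiplies this by at most $2K^2\sC$. Take $q=c_0\min\{(nt)^{\gamma/2},nt^2\}$
with $c_0$ small. If $q\ge1$, use \eqref{eq:markov}. Otherwise $3e^{-q}>1$ and
there is nothing to prove.\qed

\section{Comparing with the original statement.}\label{app:examples}

We justify the two changes in Remark~\ref{rem:slips}. Let $d=1$, let the noise
be standard Gaussian, and let $B_1=\mathbf 1\mathbf 1^\top/(2p)$. Then every
$\beta_j$ equals $\mathbf 1/(2p)$, $\sC=8/3$, and
$\Sigma_X=I+\mathbf 1\mathbf 1^\top/(3p)$. Fix any constants $c,c'$. Let first
$n\to\infty$ and then $p\to\infty$; statements about random quantities below
hold with probability tending to one.

By the ergodic theorem, $\hat\Sigma=X^\top X/n\to\Sigma_X$. By the martingale
central limit theorem, $\zeta=X^\top\eta/\sqrt n$ converges in law to
$N(0,\Sigma_X)$, so $\|\zeta\|\asymp\sqrt p$. The vector $\beta_j+v$ is feasible
exactly when
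\begin{equation}\label{eq:feasible}
\hat\Sigma v=\zeta/\sqrt n-z\quad\text{with}\quad\cR^*(z)\le\lambda_n .
\end{equation}
For both norms below, the closure of the tangent cone is a half-space, so
$w_\cT^2\asymp p$. In both cases the claimed probability tends to one.

\medskip\noindent\textbf{The factor $\phi$.}
Let $\cR=p^{1/4}\|\cdot\|$. Then $\bar\Phi=p^{-1/4}$ and
$w_\cR\asymp\Phi=p^{1/4}$. With $\bar\Phi$ in place of $\phi$ we would have
$\lambda_n\asymp n^{-1/2}$, and the claimed error bound would be
$\|v\|\lesssim p^{1/4}/\sqrt n$. Then \eqref{eq:feasible} would give
$\|\zeta\|\lesssim p^{1/4}$, a contradiction.

\medskip\noindent\textbf{The prediction error.}
Let $\cR$ be half the $\ell_1$ norm. Then $\bar\Phi=2$, $\Phi\le\sqrt p/2$,
$w_\cR^2\sim8\log p$ and $\lambda_n\asymp\sqrt{\log p/n}$. The feasible set
shrinks to $\beta_j$, near which $\cR$ is linear. So the selector minimizes
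$\mathbf 1^\top v$ subject to \eqref{eq:feasible}. Since
$\hat\Sigma^{-1}\mathbf 1\to\frac34\mathbf 1$, the minimizer has
$z=\lambda_n\mathbf 1/2$. Hence $v^\top\hat\Sigma v\asymp\lambda_n^2p$, which
is not $O(\lambda_n^2\Phi)$.

\medskip\noindent\textbf{The discretization step.}
\citet[Appendix E.2, Step 3]{hm} use the inequality
$\cR^*(z)\le2\max_{u\in N}u^\top z$, where $N$ is a smallest Euclidean
$1/4$-net of $\B_\cR$. Their Subweibull proofs refer back to this step. For
$\cR(u)=|u_1|+8|u_2|$ on $\R^2$, the five points $(0,0)$, $(\pm0.4,0)$ and
$(\pm0.8,0)$ form such a net. With $z=(0,1)$ the left side is $1/8$ and the
right side is $0$.

\end{document}
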